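\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\MST}{MST}
\DeclareMathOperator{\TSP}{TSP}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\val}{val}
\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\epsilon}{\varepsilon}

\title{Fully Scalable MapReduce Approximation Schemes for Five Diversity
Measures in Metric Spaces of Bounded Doubling Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diversity maximization asks for $k$ out of $n$ points of a metric space that are
as spread out as possible under a given measure. For spaces of constant doubling
dimension, Ceccarello, Pietracaprina, Pucci and Upfal gave MapReduce algorithms
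with approximation ratio $\alpha+\epsilon$, where $\alpha$ is the ratio of a
sequential algorithm. These algorithms need local memory at least $k$. We improve
the ratio and the memory together, for all of their six measures except
remote-edge. For constant doubling dimension, any constants $\epsilon,\gamma>0$
and every $k$, we obtain a $(1+\epsilon)$-approximation deterministically, in a
constant number of rounds, with polynomial-time reducers and local memory
$O(n^\gamma)$. The solution is left distributed among the reducers. The total
memory is $O(n)+kn^{o(1)}$ for remote-tree and remote-cycle, and $O(n)$ for
remote-clique, remote-star and remote-bipartition. For the last three measures, a
randomized algorithm reaches the same ratio with high probability in two rounds,
with local memory $O(\sqrt{n\log k})$.
\end{abstract}

\section{Introduction}

A common way to summarize a large dataset is to select $k$ elements that differ
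from one another as much as possible. Parallel algorithms for this task usually
shrink the data until they fit on one machine and then call a sequential
algorithm. They inherit its approximation ratio, and they cannot be used when $k$
exceeds the memory of a machine. This paper removes both restrictions for five
standard measures in spaces of bounded doubling dimension.

\paragraph{Diversity Measures:}
Table~\ref{tab:measures} defines the measures we study; see~\cite{CH} for their
origins and applications. Remote-tree and remote-cycle cause most of the
difficulty. For them one selects a set so as to make its \emph{cheapest} tree or
tour expensive, and the effect of a local choice may depend on choices made far
away.

\begin{table}[t]
\centering
\begin{tabular}{llc}
\toprule
Problem & Diversity $\dv(X)$ & Sequential ratio $\alpha$\\
\midrule
remote-clique & $\sum_{\{x,y\}\subseteq X}d(x,y)$ & $1+\epsilon$~\cite{CEM}\\
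remote-star & $\min_{c\in X}\sum_{x\in X}d(c,x)$ & $1+\epsilon$~\cite{CEM}\\
remote-bipartition &
$\min_{A\subset X,\,|A|=\lfloor k/2\rfloor}\sum_{x\in A,\,y\in X\setminus A}d(x,y)$
& $1+\epsilon$~\cite{CEM}\\
remote-tree & $\MST(X)$ & $4$~\cite{HIKT}\\
remote-cycle & $\TSP(X)$ & $3$~\cite{HIKT}\\
\bottomrule
\end{tabular}
\caption{The five measures, with the best published polynomial-time ratios known
to us for constant doubling dimension. $\MST(X)$ and $\TSP(X)$ are the lengths of
a shortest spanning tree and of a shortest tour of $X$.}
\label{tab:measures}
\end{table}

\paragraph{Distance Metric:}
A metric space has doubling dimension at most $D$ if $2^D$ balls of half the
radius suffice to cover any ball. Our algorithms are given a constant bound $D$
and access the points only by evaluating distances. They need neither coordinates
nor a bound on the aspect ratio.

\paragraph{Massive Data Computation Models:}
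In MapReduce~\cite{KSV,PPRSU} the resources are the number of rounds, the memory
$M_L$ of one reducer and the total memory $M_T$. An algorithm is \emph{fully
scalable} if it can run with $M_L=O(n^\gamma)$ for every constant $\gamma>0$,
whatever the value of $k$. Its output is then necessarily distributed.

\paragraph{Related work.}
Composable core-sets for diversity were introduced in~\cite{IMMM} and refined
in~\cite{AFZ,EMZ}. The closest work to ours is that of Ceccarello, Pietracaprina,
Pucci and Upfal~\cite{CPPU}. They built $(1+\epsilon)$-composable core-sets in
doubling spaces and derived $(\alpha+\epsilon)$-approximate streaming and
MapReduce algorithms (see Table~\ref{tab:results}). All of these algorithms need
$\Omega(k)$ local memory, as do those of~\cite{HZ}.

Cevallos, Eisenbrand and Morell~\cite{CEM} later found sequential approximation
schemes for remote-clique, remote-star and remote-bipartition in doubling spaces.
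They noted that a key property behind their method does not extend to remote-tree
and remote-cycle. For these two measures the dynamic algorithms of~\cite{PPP}
still rely on the ratios $4$ and $3$ of~\cite{HIKT}.

Fully scalable constant-round algorithms are known for several other geometric
problems. Examples are minimum spanning trees~\cite{ANOY}, Euclidean
$k$-center~\cite{CGGJ}, and, in doubling spaces, well-separated pair
decompositions~\cite{OS} and facility location~\cite{BFOSS}. We know of no
published algorithm of this kind for the measures of Table~\ref{tab:measures}.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccccc}
\toprule
& \multicolumn{3}{c}{Previous~\cite{CPPU}, with $\alpha$ from Table~\ref{tab:measures}}
& \multicolumn{3}{c}{This paper}\\
& ratio & rounds & $M_L$ & ratio & rounds & $M_L$\\
\midrule
tree & $4+\epsilon$ & $O(1/\gamma)$ & $k^2n^\gamma$
 & $1+\epsilon$ & $O(D/\gamma^2)$ & $n^\gamma$\\
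cycle & $3+\epsilon$ & $O(1/\gamma)$ & $kn^\gamma$
 & $1+\epsilon$ & $O(D/\gamma^2)$ & $n^\gamma$\\
\midrule
clique, & $1+\epsilon$ & $O(1/\gamma)$ & $k^2n^\gamma$
 & $1+\epsilon$ & $O(1/\gamma)$ & $n^\gamma$\\
star and & $1+\epsilon$ & 2 & $k\sqrt n$
 & $1+\epsilon$ & 2 & $k+\sqrt{n\log k}$\\
bipartition & $1+\epsilon$ & 2, rand. & $k^2+\sqrt{kn\log n}$
 & $1+\epsilon$ & 2, rand. & $\sqrt{n\log k}$\\
\bottomrule
\end{tabular}
\caption{MapReduce bounds for constant $\epsilon,\gamma,D$, omitting constant
factors in $M_L$. Each of the last three rows applies to all three measures.
In~\cite{CPPU}, $M_L=O(\sqrt{kn})$ is also obtained, in two rounds for
remote-cycle and in three for the other measures.}
\label{tab:results}
\end{table}

\paragraph{Our contribution.}
For constant $\epsilon,\gamma,D$ and every $2\le k\le n$, we give deterministic
constant-round $(1+\epsilon)$-approximations with $M_L=O(n^\gamma)$ for all five
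measures. The main result is Theorem~\ref{thm:main}, on remote-tree and
remote-cycle. Its total memory $O(n)+kn^{o(1)}$ is linear when
$k\le n^{1-\Omega(1)}$, which includes every $k$ for which the local memory
of~\cite{CPPU} is polynomially sublinear. Theorems~\ref{thm:two}
and~\ref{thm:sum} treat the other three measures, and the former improves the
two-round bounds of~\cite{CPPU}.

The proof of Theorem~\ref{thm:main} builds one hierarchical partition that serves
\emph{all} candidate solutions at once. Every subset has a nearly optimal tree or
tour that leaves each cluster from a constant number of vertices, and these
vertices come in only $(\log\log n)^{O(1)}$ types. The effect of a local choice
on the objective is then described by a very short vector. After rounding there
are only $n^{o(1)}$ such vectors, so a reducer can list them all.

Several ingredients come from earlier work. Portals and patching are due to
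Arora~\cite{Arora} and were brought to doubling spaces by Talwar~\cite{Talwar}.
The distinction between sparse and dense regions, and the polylogarithmic ratio
between levels, follow Bartal, Gottlieb and Krauthgamer~\cite{BGK}. Those papers
use a random partition that is good for one tour, which does not suffice when we
maximize over subsets. Lemma~\ref{lem:excess} is in the spirit of the multiscale
estimates of Jones~\cite{Jones}, and Lemma~\ref{lem:cuts} uses the proof of the
Hardy--Littlewood maximal inequality. Building nets downwards and summaries
upwards, many scales at a time, follows~\cite{ANOY}. Section~\ref{sec:sum}
combines the exponential grids of~\cite{HM}, the multiplicities of~\cite{CPPU}
and the rounding of~\cite{CEM}.

We do not improve the results of~\cite{CPPU} on remote-edge or on streaming.
Theorem~\ref{thm:main} uses more rounds than~\cite{CPPU}, and its hidden
constants are far too large for practical use.

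Section~\ref{sec:prelim} fixes the model and constructs nets.
Section~\ref{sec:structure} proves the structural result, and
Section~\ref{sec:mr} turns it into an algorithm. Section~\ref{sec:sum} deals with
the remaining three measures.

\section{Preliminaries}\label{sec:prelim}

Let $S=\{x_1,\dots,x_n\}$ be a set of distinct points in a metric space of
doubling dimension at most $D\ge1$, and let $2\le k\le n$. We write $\OPT$ for
the largest diversity of a $k$-subset of $S$. The measures extend to multisets,
with copies of a point at distance zero. The closed ball of radius $R$ around $x$
is $B(x,R)$. A set is \emph{$s$-separated} if its pairwise distances exceed $s$.
A \emph{scale} is an integer power of two. Iterating the doubling property gives
the following.

\begin{fact}\label{fact:pack}
For $R\ge s$, a ball of radius $R$ can be covered by $(2R/s)^D$ balls of radius
$s$, and its $s$-separated subsets have at most $(4R/s)^D$ points.
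\end{fact}

The parameters $D$, $\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$ are constants, and
asymptotic notation may depend on them. In round bounds, however, the hidden
constant is absolute. We assume that $n$ is large enough, since an input of
constant size can be solved by one reducer.

In a round of a MapReduce (MR) algorithm, each record is sent to one or more
reducers, which compute new records in time polynomial in $n$. All copies count
towards $M_T$. A word holds a point, a real number or an $O(\log n)$-bit integer.
Arithmetic, rounding, and evaluating the distance between two locally held points
take unit time. Sorting and prefix sums take $O(1/\gamma)$ rounds
deterministically, with local memory $O(n^{\gamma/2})$ and linear total
memory~\cite{Goodrich,PPRSU}. Hence we can group records by key, and then
aggregate or broadcast in every group along a tree of fan-in
\[
g=\lceil n^{\gamma/4}\rceil
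\]
with at most $h=O(1/\gamma)$ levels. Records of $n^{o(1)}$ words can be handled
in the same way within $M_L=O(n^\gamma)$.

We need nested sets that behave like nets. Bounded density suffices in place of
separation, which makes the construction simple.

\begin{lemma}\label{lem:nets}
In $O(D/\gamma^2)$ rounds, with $M_L=O(n^\gamma)$ and $M_T=O(n)$, one can rescale
the distances so that $\max_x d(x_1,x)$ is a scale $\Delta\in[n^2,n^3]$, and
construct sets $S\supseteq N(1)\supseteq N(2)\supseteq N(4)\supseteq\dots\supseteq
N(\Delta)=\{x_1\}$ and implicit maps $x\mapsto x[s]$ from $S$ to $N(s)$ such
that:
\begin{enumerate}
\item[(a)] $x[s]=x$ for $x\in N(s)$, $d(x,x[1])\le1$, the point $x[2s]$ is
determined by $x[s]$, and $d(x[s],x[2s])\le2s$;
\item[(b)] every ball of radius $s$ contains at most $c_1=O(1)$ points of $N(s)$.
\end{enumerate}
Any $m$ queries, each asking for some $x[s]$ or $N(s)\cap B(x,8s)$, can then be
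answered within the same bounds, with $M_T=O(n+m)$.
\end{lemma}
\begin{proof}
Let $\beta$ be the largest scale with $\beta^D\le g$, and let $\Delta$ be the
least power of $\beta$ that is at least $n^2$. We split $S$ recursively into
\emph{parts}, in $\log_\beta\Delta=O(D/\gamma)$ stages. A part $A$ has a center
$z\in A$ and a radius $R$ with $A\subseteq B(z,R)$. The first part is $S$, with
center $x_1$ and radius $\Delta$.

If $R>1$, pass $A$ up an aggregation tree in which every node keeps a maximal
$R/(2h\beta)$-separated subset of what it receives. These subsets have $O(g)$
points, and the last one covers $A$ within distance $R/(2\beta)$. Add $z$ to it
and take a maximal $R/(2\beta)$-separated subset $Z(R/\beta)$ containing $z$.
This set covers $A$ within $R/\beta$. Put $Z(R)=\{z\}$. For
$s=R/2,\dots,2R/\beta$, extend $Z(2s)$ to a maximal $(s/2)$-separated subset
$Z(s)$ of $Z(R/\beta)$. Then $Z(s)$ covers $A$ within $s/2+R/\beta\le s$.

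For $x\in A$, let $x[R/\beta]$ be the point of $Z(R/\beta)$ nearest to $x$, and
let $x[2s]$ be the point of $Z(2s)$ nearest to $x[s]$, breaking ties by index.
The points sharing $x[R/\beta]$ form a new part, with that center and radius
$R/\beta$. For $R/\beta\le s\le R$, let $N(s)$ be the union of the sets $Z(s)$
over the parts of radius $R$. Each point stores only the largest $s$ for which it
lies in $N(s)$. Property (a) holds by construction. If (b) holds at scale $R$,
then a ball of radius $s\le R$ meets $O(1)$ parts of radius $R$, and each
contributes $O(1)$ points of $Z(s)$ to the ball. There are $O(1)$ stages, so (b)
follows.

A query descends through the parts until $R/\beta\le s\le R$, where it is
answered from the sets $Z(\cdot)$. A query for $x[s]$ follows the parts
containing $x$. A ball query is copied to the new parts whose centers are within
$9R/\beta$ of $x$, and by (b) there are $O(1)$ of these. The points or queries of
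a part are handled in chunks of $g$, each with one copy of the $O(g)$ points of
$Z(R/\beta)$. This keeps the total memory linear.
\end{proof}

An \emph{$s$-cell} is a class of points with the same $x[s]$. By (a), the cells
are nested, and $x[s]$ is within $2s$ of $x$ and of every $x[s']$ with $s'\le s$.
Thus an $s$-cell has diameter at most $4s$. By (b), a ball of radius $R\ge s$
meets $O((R/s)^D)$ $s$-cells.

\section{Characterization of trees and tours}\label{sec:structure}

In this section and the next, $\dv$ is $\MST$ or $\TSP$. A multigraph on vertex
set $X$ is \emph{feasible} if it is connected and, for remote-cycle, has only
even degrees. Then $\dv(X)$ is the least length of a feasible multigraph on $X$,
and the diversity of a multiset is that of its support. We modify multigraphs by
the following operation, dropping any loops that it creates.

\begin{fact}[Exchange]\label{fact:ex}
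Given three edges $a_1b_1,a_2b_2,a_3b_3$, delete the first two and add
$a_1a_3$, $a_2a_3$, $b_1b_3$ and $b_2b_3$. This preserves connectivity and the
parity of every degree.
\end{fact}

\subsection{A generalized core-set}

As in~\cite{CPPU}, we first pass to $O(k)$ points with multiplicities. Here they
remain distributed.

\begin{lemma}\label{lem:core}
There is a constant $c_0$ with the following property. Let $s_0\ge1$ be the least
scale with $|N(s_0)|\le c_0k$, and let $P=N(s_0)$. Then $s_0\le\epsilon\,\OPT/k$
and $\TSP(P)=O(\OPT)$. Moving each $x$ to $x[s_0]$ changes the diversity of any
$k$-subset of $S$ by at most $4\epsilon\,\OPT$.
\end{lemma}
\begin{proof}
We have $n^2\le\Delta\le\OPT\le2k\Delta$, so the largest scale
$s\le\epsilon\,\OPT/k$ lies in $[1,\Delta]$. Put $R=2\,\OPT/k$. A maximal
$R$-separated set $A\subseteq S$ has fewer than $k$ points, because
$(k-1)R\ge\OPT$. The balls of radius $R\le4s/\epsilon$ around $A$ cover $S$.
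Hence $|N(s)|\le c_0k$ for a suitable constant $c_0$, and $s_0\le s$. Extend $A$
to a $k$-subset $T$. Then $\TSP(P)\le\TSP(T)+2|P|R=O(\OPT)$. Finally, a tree or
tour on $k$ points has at most $k$ edges, and each changes by at most $4s_0$.
\end{proof}

From now on all points lie in $P$, and the multiplicity of $p\in P$ is the number
of points moved to it. Rescale the distances, and with them $\Delta$ and $\OPT$,
so that $s_0=1$. For scales $s<1$ put $N(s)=P$ and $x[s]=x$. Properties (a) and
(b) remain true. A tour of $P$ is covered by $\TSP(P)/s+1$ balls of radius $s$,
so
\begin{equation}\label{eq:count}
s\,|N(s)|=O(\OPT)\qquad\text{for every scale }s\le\Delta .
\end{equation}

\subsection{Cuts and clusters}

Let $L$ be the largest scale not exceeding $(\log n)^{1/(3D)}$ and let
$a=\lceil10D\rceil$, so that $L^a\ge\log^3n$. Put
\[
t_j=L^j,\qquad u_j=L^{j-a},
\]
and let $J=O(\log n)$ be the least index with $t_J\ge\Delta$. We write $t$ and
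$u$ when the level $j$ is clear.

For each $0\le j<J$ and $z\in N(t_j)$ there is one \emph{cut} $\sigma$ of level
$j$ with center $z$. Its radius $\rho$ will be chosen from the $t/u$
\emph{candidates} $2t,2t+u,\dots,3t-u$. A point $x$ is \emph{inside} $\sigma$ if
$d(z,x[u])\le\rho$, and $\sigma$ \emph{separates} two points if exactly one of
them is inside. The \emph{clusters of level $j$} are the classes of points that
no cut of level $j$ or higher separates. They form a tree, whose root is $P$ at
level $J$. The \emph{level of an edge} is the highest level of a cut separating
its endpoints, or $-1$ if there is none.

\begin{lemma}\label{lem:clusters}
A cluster of level $j$ is a union of $u_j$-cells and has diameter at most $8t_j$.
A ball of radius $R\ge t_j$ meets $O((R/t_j)^D)$ clusters of level $j$.
\end{lemma}
\begin{proof}
Let $j<J$, the root being trivial. The cluster of $x$ is determined by $x[u_j]$.
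The point $x$ is inside the cut centered at $x[t_j]$, and all points inside this
cut are within $3t_j+2u_j\le4t_j$ of its center. Now consider a ball of radius
$t_j$. It meets $O(1)$ $t_j$-cells, and no cut of level $j+a$ or higher splits
such a cell. It also meets the inside of only $O(1)$ cuts of levels
$j,\dots,j+a-1$. So it meets $O(1)$ clusters, and Fact~\ref{fact:pack} completes
the proof.
\end{proof}

For a cut $\sigma$ and a scale $\ell\le t$, define
\[
m_\sigma(\ell)=\bigl|\{y\in N(\ell):|d(z,y)-\rho|\le5\max(\ell,u)\}\bigr|,
\quad
q_\sigma=\max_{u\le\ell\le t}m_\sigma(\ell),
\quad
f_\sigma=\sum_{\ell<u}\ell\,m_\sigma(\ell).
\]
If $\sigma$ separates $x$ from $y$ and $d(x,y)\le\ell$, then
$|d(z,x)-\rho|\le\ell+2u$, and therefore $|d(z,x[\ell])-\rho|\le3\ell+2u$. This
proves the following.

\begin{fact}\label{fact:zone}
The endpoints of the edges of length at most $\ell$ that $\sigma$ separates lie
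in at most $m_\sigma(\ell)$ $\ell$-cells.
\end{fact}

We choose the radius of $\sigma$ as follows. Among the candidates for which
$f_\sigma$ is at most twice its average over all candidates, take one minimizing
$q_\sigma$. The analysis of this choice uses
$M_\sigma=\TSP(N(u)\cap B(z,8t))$, which the algorithm never computes. The sum of
all the $M_\sigma$ may be of order $J\cdot\OPT$, as happens for points on a line.
The next lemma shows that their excess over $O(t)$ is much smaller. We write
$t_\sigma$ and $u_\sigma$ for the values of $t$ and $u$ at the level of $\sigma$.

\begin{lemma}\label{lem:excess}
For some constant $K\ge1$, we have
$\sum_\sigma\max(0,M_\sigma-Kt_\sigma)=O(\OPT)$, where the sum is over the cuts
of all levels.
\end{lemma}
\begin{proof}
It suffices to treat the levels in one residue class modulo $a$. We go through
them in increasing order and maintain a closed walk $\Gamma$, initially a
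shortest tour of $P$. Before level $j$ the walk visits all of $N(u_j)$.
Afterwards it visits all of $N(t_j)=N(u_{j+a})$.

At level $j$, let $b_j$ be the number of edges of $\Gamma$ longer than $t$. These
edges split $\Gamma$ into at most $b_j+1$ walks, some possibly single vertices.
Divide each walk greedily into \emph{arcs}: \emph{full} arcs of length in
$[t,2t)$, and at most one shorter remainder. For each point of $N(t)$,
\emph{protect} one arc that visits it. Group the unprotected full arcs by the
ordered pair of $(t/16)$-cells containing their ends. While some group has three
arcs, regard them as edges and apply an exchange. This deletes length at least
$2t$ and adds four edges of length at most $t/4$ each. The new $\Gamma$ is an
Euler tour of the result. It contains the protected arcs, so it visits $N(t)$.

Let $e_j$ be the number of exchanges at level $j$. Each shortens $\Gamma$ by at
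least $t_j$, so $\sum_jt_je_j\le\TSP(P)$. An added edge is too short to be
counted in a later $b_j$. An original edge of length $\ell$ is counted only when
$t_j<\ell$, and these $t_j$ sum to at most $2\ell$. Hence
$\sum_jt_jb_j\le2\TSP(P)$.

Linking the arcs that visit $B(z,8t)$ shows that $M_\sigma$ is at most $22t$
times their number. These arcs lie in $B(z,10t)$. So $O(1)$ of them are
protected, and $O(1)$ are unprotected full arcs that were not deleted. The
others are deleted arcs or remainders. Level $j$ has at most $2e_j+b_j+1$ such
arcs, and each visits $O(1)$ of the balls $B(z,8t)$ with $z\in N(t)$. For a large
constant $K$, level $j$ therefore contributes $O(t_j(e_j+b_j+1))$ to the sum.
Since $\sum_{j<J}t_j\le2\Delta\le2\,\OPT$, the lemma follows.
\end{proof}

Let $Q=48c_1(1+2K)$. A cut is \emph{sparse} if $q_\sigma\le Q$, and \emph{dense}
otherwise.

\begin{lemma}\label{lem:cuts}
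We have $\sum_{\sigma\text{ dense}}t_\sigma q_\sigma=O(\OPT)$ and
$\sum_\sigma(f_\sigma+u_\sigma)=O(\OPT/\log n)$.
\end{lemma}
\begin{proof}
Fix $\sigma$ and put $\lambda=48c_1(1+M_\sigma/t)$. We show that
$q_\sigma\le\lambda$. Lay out a shortest tour of $N(u)\cap B(z,8t)$ on a circle
of length $M_\sigma$, and extend $d(z,\cdot)$ linearly along its edges. This
gives a $1$-Lipschitz function $\phi$ on the circle. For an interval $I$, let
$\mu(I)$ be the length of $\phi^{-1}(I)$.

Call a candidate $\rho$ \emph{bad} if it gives $m_\sigma(\ell)>\lambda$ for some
scale $\ell\in[u,t]$. The points counted by $m_\sigma(\ell)$ lie on the tour. By
(b), they include an $\ell$-separated set of more than $\lambda/c_1\ge2$ points.
The pieces of the circle of length $\ell$ that start at these points are
disjoint, and $\phi$ maps them into $I_\rho=[\rho-6\ell,\rho+6\ell]$. So
$\mu(I_\rho)\ge\lambda|I_\rho|/(12c_1)$. A minimal subfamily of the intervals
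$I_\rho$ with the same union covers no point more than twice. The union therefore
has length at most $24c_1M_\sigma/\lambda<t/2$. It contains an interval of length
$u$ centered at each bad candidate, so fewer than half of the candidates are bad.
At least half satisfy the condition on $f_\sigma$, and hence
$q_\sigma\le\lambda$.

If $\sigma$ is dense, it follows that $M_\sigma>2Kt$ and that
$tq_\sigma=O(M_\sigma-Kt)$. Lemma~\ref{lem:excess} now gives the first bound.

For $\ell<u$, a point of $N(\ell)$ is counted in $m_\sigma(\ell)$ for at most
$11$ candidates of each of $O(1)$ cuts of level $j$. By~\eqref{eq:count}, the
values $f_\sigma$ of this level sum to
$O(u/t)\sum_{\ell<u}\ell|N(\ell)|=O((u/t)\,\OPT\log n)$. Here the scales below
$1$ contribute a geometric series. The values $u_\sigma$ sum to
$O((u/t)\,\OPT)$. There are $O(\log n)$ levels and $u/t\le\log^{-3}n$, which
gives the second bound.
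\end{proof}

\subsection{Portals}

Let $\eta\le1/16$ be a constant scale, to be fixed last. From here on, $O(\cdot)$
does not depend on $\eta$, whereas $O_\eta(\cdot)$ may. For large $n$ we have
$u_j\le\eta^2t_j$.

We record the position of a point precisely only when it is close to the boundary
of a sparse cut. For $0\le j<J$, let $s_j(x)$ be the least scale
$s\in[u,\eta^2t]$ such that some sparse cut of level $j$ satisfies
$|d(z,x[u])-\rho|\le s/\eta$. If there is none, let $s_j(x)=\eta^2t$. The
\emph{portal} of $x$ is the pair $p_j(x)=(x[s_j(x)],s_j(x))$. It is determined by
$x[u_j]$. For an edge $xy$ of level $j\ge0$, with $s=s_j(x)$ and $s'=s_j(y)$, put
\[
d'(x,y)=d(x[s],y[s'])+2s+2s'.
\]
For an edge of level $-1$, put $d'(x,y)=d(x,y)$. Then $d'\ge d$, and at level
$j\ge0$ the difference is at most $4s+4s'$. If a sparse cut of level $j$
separates $x$ from $y$, then $|d(z,x[u])-\rho|\le d(x,y)+4u$, and likewise for
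$y$. Consequently
\begin{equation}\label{eq:error}
d'(x,y)-d(x,y)=
\begin{cases}
O(\eta^2t)&\text{always},\\
O(\eta\,d(x,y)+u)&\text{if a sparse cut of level $j$ separates $x$ from $y$}.
\end{cases}
\end{equation}
The \emph{type} of $x$ in its cluster of level $j$ is the sequence
$(p_i(x))_{j\le i<J}$.

\begin{lemma}\label{lem:types}
Every cluster has $O_\eta((\log\log n)^a)$ types.
\end{lemma}
\begin{proof}
First count the values of $p_j$ on a cluster of level $j$. There are
$O(\log\log n)$ possible scales $s$, and $O(\eta^{-2D})$ portals with
$s=\eta^2t$. For a smaller $s$, put $\ell=s/\eta\in[u,t]$. One of the $O(1)$
sparse cuts near the cluster satisfies $|d(z,x[\ell])-\rho|\le3\ell$. So $x$ lies
in one of at most $Q$ $\ell$-cells associated with that cut, and each of these
contains $O(\eta^{-D})$ $s$-cells. Thus $p_j$ takes $O_\eta(\log\log n)$ values.
Apply this bound to the cluster and to its next $a-1$ ancestors. All portals of
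level $j+a$ or higher are determined by $x[t_j]$, which takes $O(1)$ values on
the cluster.
\end{proof}

A \emph{boundary vertex} of a cluster in a multigraph is a vertex of the cluster
that has a neighbor outside it. The next lemma holds for every subset of $P$,
although the cuts and portals depend only on $P$.

\begin{lemma}\label{lem:structure}
For small enough $\eta$ there is an integer $r=O_\eta(1)$ with the following
property. Every nonempty $X\subseteq P$ has a feasible multigraph $H$ in which
each cluster has fewer than $r$ boundary vertices, and such that
\[
d'(H)\le\dv(X)+O(\eta)\,\OPT .
\]
\end{lemma}
\begin{proof}
Start with a shortest feasible multigraph on $X$ and process the levels
$j=J-1,\dots,0$. Processing level $j$ will replace edges of level $j$ by edges of
level at most $j$. The edges of level $j$ are final from then on. We track a
\emph{cost}, which counts final edges with $d'$ and all other edges with $d$. It
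starts at $\dv(X)$ and ends at $d'(H)$.

\emph{Thresholds.} Assign each edge of level $j$ and length at most $\eta t$ to
one cut of level $j$ that separates its endpoints. Let $E_\sigma$ be the set
assigned to $\sigma$, and ignore $\sigma$ if this set is empty. Let $\ell_\sigma$
be the least scale that is at least the length of every edge of $E_\sigma$. Put
\[
\tau_\sigma=\max(\eta\ell_\sigma,\,u/\eta)\ \text{ if $\sigma$ is sparse},
\qquad
\tau_\sigma=\eta t\ \text{ if $\sigma$ is dense}.
\]
The \emph{threshold} $\tau$ of an edge is $\tau_\sigma$ if the edge is in
$E_\sigma$, and $\eta t$ if it is unassigned. In all cases
$u/\eta\le\tau\le\eta t$. An edge is \emph{long} if its length exceeds its
threshold, and \emph{short} otherwise. Unassigned edges are long.

\emph{Step 1: thinning the short edges.} For each $\sigma$, go through the scales
$\ell\le\tau_\sigma$ in increasing order, starting below the length of the
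shortest edge. Orient the edges of $E_\sigma$ outwards. Group those of length at
most $\ell$ by the $(\ell/16)$-cells and the level-$j$ clusters of their two
endpoints. By Fact~\ref{fact:zone} and Lemma~\ref{lem:clusters}, there are
$O(m_\sigma(\ell))$ groups. While some group has three edges, apply an exchange.
The added edges have level below $j$ and total length at most $\ell$.

After scale $\ell$, the set $E_\sigma$ has $O(m_\sigma(\ell))$ edges of length at
most $\ell$. An exchange that deletes two edges longer than $\ell/2$ does not
increase the cost. Any other exchange deletes one of the $O(m_\sigma(\ell/2))$
edges left by the previous scale. So Step~1 costs
\[
\sum_{\ell\le\tau_\sigma}O(\ell\,m_\sigma(\ell/2))
=O(f_\sigma+q_\sigma\tau_\sigma)
\]
for the cut $\sigma$, and it leaves $O(q_\sigma)$ short edges in $E_\sigma$.

\emph{Step 2: moving the endpoints.} Let $xy$ be a remaining edge of level $j$,
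with threshold $\tau$. Let $x^*$ be the point of $X$ of least index that shares
with $x$ both its $\eta\tau$-cell and its level-$j$ cluster. Define $y^*$
likewise. Replace $xy$ by the path $x,x^*,y^*,y$, omitting loops. Feasibility is
preserved. The edge $x^*y^*$ has level $j$ and is separated by the same cuts of
level $j$ as $xy$. The other two edges have lower level and length at most
$4\eta\tau$. By~\eqref{eq:error} and $u\le\eta\tau$, the cost grows by
$O(\eta\max(d(x,y),\tau))$, including the change from $d$ to $d'$.

\emph{Total cost.} Level $j$ thus costs $O(\eta)$ times the length of its long
edges, plus $\sum_\sigma O(f_\sigma+q_\sigma\tau_\sigma)$. Suppose $\sigma$ is
sparse and $\tau_\sigma=\eta\ell_\sigma$. Then the longest edge of $E_\sigma$ has
length above $\ell_\sigma/2$, so it is long, and $q_\sigma\tau_\sigma$ is at most
$2Q\eta$ times its length. For the other sparse cuts
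$q_\sigma\tau_\sigma\le Qu/\eta$, and for dense cuts
$q_\sigma\tau_\sigma=\eta tq_\sigma$. By Lemma~\ref{lem:cuts}, these last two
kinds of terms and the $f_\sigma$ sum over all levels to $O(\eta)\,\OPT$ when $n$
is large. A long edge is untouched by Step~1, and Step~2 turns it into a final
edge of at least $1-8\eta\ge1/2$ times its length. Hence the long edges of all
levels have total length at most $2d'(H)$, and
\[
d'(H)\le\dv(X)+O(\eta)\,d'(H)+O(\eta)\,\OPT .
\]
Since $\dv(X)\le\TSP(P)=O(\OPT)$, the stated bound follows for small $\eta$.

\emph{Boundary vertices.} We first count the endpoints of final edges of level
$j$ in a cluster $C$ of level $j$. Edges with threshold $\eta t$ give at most one
endpoint in each $\eta^2t$-cell, hence $O(\eta^{-2D})$ in all. Every other edge
belongs to $E_\sigma$ for one of $O(1)$ sparse cuts near $C$. For such a cut,
$\tau_\sigma/\eta$ lies in $[u,t]$ and is at least $\ell_\sigma$. By
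Fact~\ref{fact:zone}, the endpoints of $E_\sigma$ lie in at most $Q$ cells of
scale $\tau_\sigma/\eta$, and so in $O(\eta^{-2D})$ cells of scale
$\eta\tau_\sigma$. After Step~2 each of these cells holds at most one of them
in $C$.

A boundary vertex of $C$ is an endpoint of an edge of some level $i\ge j$.
Applying the last count to $C$ and its ancestors, the levels $i<j+a$ give
$O(\eta^{-2D})$ such vertices. Let $i\ge j+a$. Each endpoint $x^*$ of level $i$
is the first point of $X$ in a union of $u_i$-cells, and $u_i\ge t_j$. So $x^*$
is also the first point of $X$ in its own $t_j$-cell. The cluster $C$ meets
$O(1)$ $t_j$-cells, so all these levels together add $O(1)$ vertices.
\end{proof}

\section{Applications to MapReduce}\label{sec:mr}

We now describe what a cluster must report about the points chosen in it.

\begin{definition}
Let $C$ be a cluster and $X\subseteq C$. A \emph{partial solution} is a
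multigraph on $X$ with a list of distinct \emph{marked} vertices, such that
\begin{enumerate}
\item[(i)] every component contains a marked vertex;
\item[(ii)] for remote-cycle, every unmarked vertex has even degree;
\item[(iii)] in $C$ and in each of its descendants, at most $r$ vertices are
marked or are boundary vertices.
\end{enumerate}
Its \emph{state} consists of the types of the marked vertices, the parities of
their degrees and their partition into components. The \emph{profile} of $X$ in
$C$ gives, for each state, the least $d'$-length of a partial solution with that
state, or $\infty$ if there is none.
\end{definition}

By Lemma~\ref{lem:types}, a cluster has at most $\nu=(\log\log n)^{O_\eta(1)}$
states. For nonempty $X\subseteq P$, let $\val(X)$ be the least entry of its
profile at the root among the states with exactly one marked vertex. A partial
solution with one marked vertex is feasible, since the number of odd degrees is
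even. Conversely, we may mark any one vertex of the multigraph of
Lemma~\ref{lem:structure}. Therefore
\begin{equation}\label{eq:val}
\dv(X)\le\val(X)\le\dv(X)+O(\eta)\,\OPT .
\end{equation}

\begin{lemma}\label{lem:rec}
Let $C$ have children $C_1,\dots,C_\kappa$. Each entry of the profile of $X$ in
$C$ is a minimum of terms, each the sum of a nonnegative number and of one entry
from the profile of every $X\cap C_i$. These formulas do not depend on $X$, and
they can be generated from the types of the children in time $n^{o(1)}$.
\end{lemma}
\begin{proof}
Restrict a partial solution of $C$ to a child, and mark the vertices that were
marked or had a neighbor in another child. This gives a partial solution of the
child.

Conversely, take partial solutions of the children. Add edges between marked
vertices of different children, and keep at most $r$ of the marks, in any order.
Condition (iii) is inherited. Conditions (i) and (ii), and the new state, can be
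read from the states of the children, the added edges and the kept marks. The
$d'$-length of an added edge is determined by the types of its endpoints. No edge
is needed more than twice, since two of three parallel copies can be deleted.

By Lemma~\ref{lem:clusters}, $\kappa=O(L^D)=O((\log n)^{1/3})$. The number of
combinations is therefore at most
$\nu^\kappa\,3^{(r\kappa)^2}(r\kappa+1)^r=n^{o(1)}$.
\end{proof}

Let $\theta=\log^{-2}n$. To \emph{round} a finite profile entry $v$, replace it
by the least integer power of $1+\theta$ that is at least $\max(v,n^{-2})$. To
round a positive size, replace it by the least such power that is at least as
large. Size zero is unchanged.

The \emph{signature} of a sub-multiset of a cluster is defined recursively. At
level $0$ it consists of the rounded profile of the support and the rounded size.
At a higher level, apply the formulas of Lemma~\ref{lem:rec} to the rounded
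profiles of the children, add their rounded sizes, and round the results. Thus
the signature in a cluster is a function of the signatures in its children.

Put $1+\delta=(1+\theta)^{J+1}$, so that $\delta=O(1/\log n)$. For a multiset $X$
at the root, the rounded size lies between $|X|$ and $(1+\delta)|X|$. Let
$\widetilde{\val}(X)$ be the value read from its rounded profile. There are at
most $(J+1)n$ clusters, so induction on the level gives
\begin{equation}\label{eq:round}
\val(X)\le\widetilde{\val}(X)\le(1+\delta)\bigl(\val(X)+(J+1)/n\bigr).
\end{equation}
All finite entries are at most $n^{O(1)}$. A cluster therefore has at most
$(\log n)^{O(\nu)}=2^{(\log\log n)^{O_\eta(1)}}$ signatures.

The \emph{table} of a cluster lists every signature attained by one of its
sub-multisets, together with the \emph{largest exact size} of a sub-multiset
attaining it. A cluster of level $0$ has $O(1)$ distinct points, so its table is
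found by trying all supports and sizes. The table of any other cluster is found
by trying one row from the table of each child. With $O((\log n)^{1/3})$
children, this takes $n^{o(1)}$ time and space.

\paragraph{MapReduce Algorithm.}
Compute $P$ with its multiplicities, then the cuts, clusters and types, and then
the tables from the bottom up. At the root, consider the rows with rounded size
at most $(1+\delta)k$ and exact size at least $k$, and select one maximizing
$\widetilde{\val}$. Trace this row back to a multiset $X$ of that exact size, so
that $k\le|X|\le(1+\delta)k$. Let $s\ge1$ be the least scale with $|N(s)|\le k$.
Keep $k$ elements of $X$, including one from every $s$-cell that $X$ meets.
Finally, replace the kept copies of each $p\in P$ by distinct input points that
were moved to $p$.

\begin{theorem}\label{thm:main}
Let $\epsilon,\gamma\in(0,1)$ and $D\ge1$ be constants. For $n$ points of a
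metric space of doubling dimension at most $D$ and any $2\le k\le n$, remote-tree
and remote-cycle have deterministic $(1+\epsilon)$-approximate MR algorithms with
$O(D/\gamma^2)$ rounds, polynomial-time reducers, $M_L=O(n^\gamma)$ and
$M_T=O(n)+kn^{o(1)}$.
\end{theorem}
\begin{proof}
\emph{Approximation.} The image of an optimal solution is a multiset of size $k$,
so its row is among those considered at the root. By Lemma~\ref{lem:core},
\eqref{eq:val} and~\eqref{eq:round}, we get
$\widetilde{\val}(X)\ge(1-4\epsilon)\OPT$, and then
$\dv(X)\ge(1-4\epsilon-O(\eta)-o(1))\OPT$.

The scale $s$ is $O(\OPT/k)$. This follows from Lemma~\ref{lem:core} if $s=1$,
and from~\eqref{eq:count} and $|N(s/2)|>k$ otherwise. Each of the at most
$\delta k$ discarded elements is within $4s$ of a kept one, and can be attached
to it by one or two edges. So discarding them lowers the diversity by at most
$8s\delta k=o(\OPT)$. Returning to input points loses at most $4\epsilon\,\OPT$.
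For a small enough constant $\eta$, the output has diversity at least
$(1-9\epsilon)\OPT$. Running the algorithm with $\epsilon/18$ in place of
$\epsilon$ gives the stated ratio.

\emph{Core-set and clusters.} Lemma~\ref{lem:nets}, $n$ queries and sorting give
$P$ and the multiplicities with $M_T=O(n)$. With $O(k\log n)$ further queries,
each $x\in P$ learns all the points $x[s]$ and, at every level $j$, the $O(1)$
centers within distance $8t_j$. For each such cut, it reports the pairs of a
candidate and a scale $\ell$ for which it is counted in $m_\sigma(\ell)$. The
count is the same for all $\ell\le\min(1,u)$, so a report has polylogarithmic
size. Summing the reports gives the radius of each cut and tells whether it is
sparse. This information is sent back to the reporting points. Each point then
computes its portals and the list of cuts that it is inside. Sorting these lists
yields the clusters and their types.

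\emph{Tables.} Let $j_0$ be the largest integer with $L^{j_0D}\le g$, and process
the levels in $O(D/\gamma)$ batches of $j_0$. By Lemma~\ref{lem:clusters}, a
cluster at the top of a batch has $O(g)$ descendants at each level of the batch.
One reducer receives this subtree, its types and the tables of its lowest
clusters. It computes all the tables of the subtree in memory
$gn^{o(1)}=O(n^\gamma)$. The traceback goes through the batches in reverse order.
There are $O(k\log n)$ clusters, so these steps use total memory $kn^{o(1)}$.
Each batch takes $O(1/\gamma)$ rounds. The final selection of $k$ input points
needs only sorting and prefix sums.
\end{proof}

\section{Saving rounds: cliques, stars and bipartitions}\label{sec:sum}

For the other three measures, a generalized core-set of $O(\log k)$ points is
enough. Put $\omega=k$ for remote-clique and remote-bipartition, and $\omega=1$
for remote-star. Let $\st_c(X)=\sum_{x\in X}d(c,x)$. Let $F(z)$ be the sum of the
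$k$ largest distances from $z$ to elements of $S$, and let $z^*\in S$ attain the
minimum $F^*$ of $F$ over $S$. We use three immediate facts, in which $F=F(z)$
and $X$ is any $k$-subset.
\begin{itemize}
\item For $b\ge1$, fewer than $k/b$ elements are farther than $bF/k$ from $z$.
\item For every $c\in X$, we have $k\,d(z,c)\le\st_c(X)+F$.
\item The point $c\in X$ nearest to $z$ has $\st_c(X)\le2F$.
\end{itemize}
These facts and the next two lemmas also hold when $S$ is a multiset. The first
lemma uses the swapping argument of~\cite{CEM}.

\begin{lemma}\label{lem:lower}
$\OPT\ge\omega F^*/45$.
\end{lemma}
\begin{proof}
Let $X$ be optimal for remote-clique, and let $c\in X$ minimize $\xi=\st_c(X)$.
Replacing $c$ by an element $y\notin X$ does not improve $X$, so
$\sum_{x\in X\setminus\{c\}}d(y,x)\le\xi$. Hence $(k-1)d(y,c)\le2\xi$, and
$F^*\le F(c)\le5\xi$. The star value of $X$ is $\xi$ and its clique value is at
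least $k\xi/2$.

Consider a bipartition $(A,B)$ of $X$ of weight $w$, with
$|A|=\lfloor k/2\rfloor\ge k/3$. Choose $y\in B$ with $\st_y(A)\le w/|B|$. For
$y'\in B$ we have $|A|\,d(y,y')\le\st_y(A)+\st_{y'}(A)$, so
$\st_y(B)\le2w/|A|$. Thus $\xi\le3w/|A|\le9w/k$, and $w\ge kF^*/45$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $F=F(z)$ and $0<\delta\le1$. If $d(x,\pi(x))\le\delta(d(z,x)+F/k)$ for all
$x\in S$, then $|\dv(X)-\dv(\pi(X))|\le6\delta\omega F$ for every $k$-subset $X$,
where $\pi(X)$ is taken as a multiset.
\end{lemma}
\begin{proof}
The displacements in $X$ sum to at most $2\delta F$. In a clique or a bipartition
each point occurs in fewer than $k$ terms, which settles these two cases. The
value $\st_c(X)$ changes by at most
$2\delta F+\delta(k\,d(z,c)+F)\le\delta(4F+\st_c(X))$. Its minimum over $c$ is at
most $2F$, so that minimum changes by at most $6\delta F$.
\end{proof}

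We also need a version of the scheme of~\cite{CEM} that does not expand the
multiplicities.

\begin{lemma}\label{lem:solve}
Given a multiset as $m$ points with multiplicities, the multiplicities of a
$(1+\epsilon)$-approximate solution can be found deterministically in space
$O(m)$ and time polynomial in $m$ and $k$.
\end{lemma}
\begin{proof}
Compute $z=z^*$ and $F=F^*$ for the multiset. We may assume $F>0$. Fix a constant
$\delta\le1/3$. Call $x$ \emph{far} if $d(z,x)>F/(\delta k)$, and \emph{near}
otherwise. Fewer than $\delta k$ elements are far. A maximal
$(\delta F/k)$-separated set of near points has $O(1)$ points. Let $\pi$ send
each near element to the closest of these, and each far element to $z$. Put
$e(x)=d(z,x)$ for far $x$ and $e(x)=0$ for near $x$, and let
$e(X)=\sum_{x\in X}e(x)\le F$. Define
\[
v(X)=\dv(\pi(X))+\omega'e(X),
\]
where $\omega'$ is $k-1$ for cliques, $k/2$ for bipartitions and $1$ for stars.
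For stars, only images of near elements may serve as the center in this formula.

Approximate $d(x,y)$ by $d(\pi(x),\pi(y))+e(x)+e(y)$. The error is at most
$2\delta F/k$ if both elements are near, and at most $2d(z,y)+\delta F/k$ if $x$
is far. Over all pairs of a $k$-subset $X$, the errors sum to at most
$3\delta kF$. In a bipartition, $e(x)$ occurs $\lfloor k/2\rfloor$ or
$\lceil k/2\rceil$ times. Counting it $k/2$ times adds an error of at most
$e(X)/2\le\delta kF$, because $e(X)>0$ implies $\delta k>1$. For a star with a
near center $c$, the error is at most
$2\delta F+2\delta k\,d(z,c)\le\delta(4F+2\st_c(X))$. The best center of $X$ has
$k\,d(z,c)\le3F$, so it is near. In all three cases
$|v(X)-\dv(X)|\le8\delta\omega F$.

By Lemma~\ref{lem:lower}, it suffices to maximize $v$ for a small enough
$\delta$. Try all $k^{O(1)}$ choices of the number of far elements and of the
number of near elements sent to each image point, always taking the farthest far
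elements. Evaluate a bipartition by trying the $k^{O(1)}$ ways of splitting these
counts.
\end{proof}

The \emph{summary} of a multiset $A$ of input points around $z\in S$, with
precision $\delta$, is defined as follows. Let
$\Lambda=\max_{x\in A}d(z,x)\le F(z)$. Move to $z$ all elements within
$\delta\Lambda/k$ of $z$. Divide the others into rings
$2^{i-1}<d(z,x)\le2^i$. In each ring take a maximal $\delta2^{i-1}$-separated
subset, and move every element of the ring to the nearest point of that subset.
For constant $\delta$, the result has $m=O(\log k)$ distinct points. Every move
has length at most $\delta\,d(z,x)$ or $\delta F(z)/k$. If $F(z)=O(F^*)$ and
$\delta$ is small enough, then Lemmas~\ref{lem:lower} and~\ref{lem:move} show
that summarizing the sets of any partition of $S$ changes the diversity of every
$k$-subset by at most $\epsilon\,\OPT$.

It remains to find such a point $z$. The \emph{majority center} of a set $Y$ is
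the point of $Y$ around which the smallest ball contains more than half of $Y$,
with ties broken by index.

\begin{fact}\label{fact:maj}
If more than half of $Y$ lies in $B(z^*,R)$, then the majority center $z$ of $Y$
satisfies $d(z,z^*)\le3R$, and hence $F(z)\le F^*+3kR$.
\end{fact}

Indeed, the ball around $z$ has radius at most $2R$ and shares a point with
$B(z^*,R)$.

\begin{theorem}\label{thm:two}
For constant $\epsilon$ and $D$ and any $2\le k\le n$, remote-clique, remote-star
and remote-bipartition have two-round $(1+\epsilon)$-approximate MR algorithms
with polynomial-time reducers, $M_T=O(n)$ and
\begin{itemize}
\item $M_L=O(k+\sqrt{n\log k})$, deterministically;
\item $M_L=O(\sqrt{n\log k})$, with high probability.
\end{itemize}
\end{theorem}
\begin{proof}
Fewer than $k/4$ points are farther than $R=4F^*/k$ from $z^*$. So
Fact~\ref{fact:maj} applies to $Y=\{x_1,\dots,x_k\}$. Alternatively, put each
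point in $Y$ independently with probability $c\log n/n$, for a large constant
$c$. By Chernoff bounds, with high probability $|Y|=O(\log n)$ and the fact
applies again. In both cases the majority center $z$ has $F(z)\le13F^*$.

Divide $S$ evenly among $b=\lceil n/\max(|Y|,\sqrt{nm})\rceil$ reducers, using
$b=\lceil\sqrt{n/m}\,\rceil$ in the randomized case. In the first round each
reducer also receives $Y$. It computes $z$ and summarizes its own points around
$z$. In the second round each reducer receives all $b$ summaries, together with
its own points and their images. All reducers run the algorithm of
Lemma~\ref{lem:solve} on the same list of pairs of a point and a multiplicity, so
they obtain the same counts. For each pair in its own summary, a reducer outputs
the required number of points moved there.

The output has diversity at least
$\bigl((1-\epsilon)/(1+\epsilon)-\epsilon\bigr)\OPT$, and we rescale $\epsilon$.
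The local memory is $O(n/b+|Y|+bm)$ and the total memory is
$O(n+b|Y|+b^2m)=O(n)$.
\end{proof}

With more rounds, both the center and the summary can be computed along a tree.

\begin{theorem}\label{thm:sum}
For constant $\epsilon$, $\gamma$ and $D$ and any $2\le k\le n$, remote-clique,
remote-star and remote-bipartition have deterministic $(1+\epsilon)$-approximate
MR algorithms with $O(1/\gamma)$ rounds, polynomial-time reducers,
$M_L=O(n^\gamma)$ and $M_T=O(n)$.
\end{theorem}
\begin{proof}
Divide the points into groups of size in $[g,2g)$, or into one group if fewer
than $2g$ remain, and replace each group by its majority center. After
$h=O(1/\gamma)$ repetitions one point $z$ is left. Suppose that before a
repetition a fraction at most $p$ of the points lies outside $B(z^*,R)$. Then in
all but a fraction $4p$ of the groups, more than half of the points lie in this
ball. By Fact~\ref{fact:maj}, afterwards a fraction at most $4p$ lies outside
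$B(z^*,3R)$. We may start with $p=4^{-h}/2$ and $R=F^*/(pk)$. The final fraction
is at most $1/2$, so $d(z,z^*)\le3^hR$ and $F(z)=O(F^*)$.

Broadcast $z$ and pass $S$ up a tree of fan-in $g$, in which every node forwards
the summary of what it receives. An element stays in its ring until it is moved
to $z$. The total displacement of $x$ is therefore at most
$h\delta(d(z,x)+F(z)/k)$. For a small enough constant $\delta$,
Lemmas~\ref{lem:lower} and~\ref{lem:move} bound the change in the diversity of
every $k$-subset by $\epsilon\,\OPT$. The root applies Lemma~\ref{lem:solve}.
Going down the tree, each node divides the selected counts among the pairs that
it merged, and the leaves output the corresponding input points. A node uses
memory $O(g\log k)$, and no summary has more pairs than its input. The ratio
follows as in Theorem~\ref{thm:two}.
\end{proof}

\end{document}
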